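# Sharp Identification of Quantile Mediation Effects without Cross-World Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile mediation analysis measures how far an exposure moves a quantile of an outcome by way of a mediator. Chen et al. (2024) derived closed forms for the quantile natural direct and indirect effects in a Gaussian copula structural equation model. They assume a cross-world independence that no experiment can enforce. We drop this assumption, retain monotonicity of the responses, and determine the identified sets of both effects. A parameter $\kappa\in[0,1]$ bounds each unit's mediator response below by a fraction of the average response, and $\kappa=1$ returns the closed forms. For every $\kappa>0$, the indirect effect still vanishes exactly when the product of the path coefficients does. For $\kappa=0$, we find the exact threshold beyond which the effect is bounded away from zero. When $\kappa<1$ and the exposure–mediator path is weak, the largest effect compatible with the data has the order of the square root of the closed-form value. Its estimate converges at three different rates on the three parts of the null hypothesis, and an adaptive bootstrap is consistent on each.

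*Keywords:* Adaptive bootstrap; Cross-world independence; Gaussian copula; Monotone response; Optimal transport; Partial identification.

## 1. Introduction

Mediation analysis splits the effect of an exposure $S$ on an outcome $Y$ into a part that passes through a mediator $M$ and a part that does not. When the clinical question concerns a tail of the outcome, as in studies of obesity, the split is wanted for a quantile. Chen et al. (2024) supplied it in the generalized structural equation model (SEM) of Hao et al. (2023). Their Theorem 1 gives the quantile natural direct effect (qNDE) and indirect effect (qNIE) in closed form, and shows that the qNIE vanishes if and only if a product $\alpha\beta$ of path coefficients does. Their test of no mediation is built on this equivalence.

The theorem assumes sequential ignorability (Imai et al., 2010). Part of that assumption makes the potential outcome $Y(s',m)$ independent of the potential mediator $M(s)$ at a *different* exposure level. The two are never observed together, and they can be dependent even when exposure and mediator are both randomized (Robins and Richardson, 2010). Later work on inference for $\alpha\beta$, such as Bei and Navjeevan (2026), does not address this issue.

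Three difficulties arise when the assumption is removed. First, the mediator is continuous, and without a shape restriction the data then say nothing about the effects. Second, the usual monotonicity restrictions lead to a coupling problem for three variables, two of which must be independent and two of which must be ordered. Third, the exposure is continuous, so an extremal coupling at two exposure levels must be extended to all levels.

We overcome these difficulties and obtain sharp bounds, which contain the formulas of Chen et al. as an extreme case. One bound is a penalized Riemann sum for the classical mediation formula, and the other requires a maximization over one real variable. The bounds show that the criterion $\alpha\beta=0$ needs much less than cross-world independence, whereas the size of the effect depends heavily on it.

The closest earlier results treat mean effects and discrete mediators. Bounds without cross-world independence were given by Robins and Richardson (2010), Tchetgen Tchetgen and Phiri (2014) and Miles et al. (2017). Sjölander (2009) used monotonicity, in the sense of Manski (1997), with a confounded binary mediator. For continuous variables, the bounds of Makarov (1981), used for treatment effects by Fan and Park (2010), rely on two marginal laws only. Kim (2014) and Chen, Lin and Wang (2022) sharpened such bounds for two ordered variables, and we follow Kim in using Kantorovich duality with an infinite cost to encode the ordering. To our knowledge, the three-variable bounds and their consequences below are new.

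Section 2 states the identification results, Section 3 treats the adaptive bootstrap, and Section 4 concludes. The proofs are in the Appendix.

## 2. Quantile Mediation Effect

### 2.1. Model and estimands

All statements are conditional on a value $X=x$ of the confounders. The conditional margins $F_S,F_M,F_Y$ are continuous and strictly increasing on their supports, which are intervals. Write $\alpha,\beta,\gamma$ for the coefficients of $S\to M$, $M\to Y$ and $S\to Y$, and put
$$\eta=\alpha\beta+\gamma,\quad \sigma=(1+\beta^2)^{1/2},\quad \delta_M=(1+\alpha^2)^{1/2},\quad \delta_Y=(\eta^2+\sigma^2)^{1/2}.$$
Define the scores $Z=\Phi^{-1}F_S(S)$, $\tilde M=\delta_M\Phi^{-1}F_M(M)$ and $\tilde Y=\delta_Y\Phi^{-1}F_Y(Y)$. The generalized SEM states that
$$Z\sim N(0,1),\qquad \tilde M\mid Z\sim N(\alpha Z,1),\qquad \tilde Y\mid Z,\tilde M\sim N(\gamma Z+\beta\tilde M,1).\tag{2.1}$$
The increasing map $G(y)=F_Y^{-1}\{\Phi(y/\delta_Y)\}$ returns the outcome to its own scale.

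Let $\tilde M(z)$ and $\tilde Y(z,m)$ be the potential values on the score scale, assumed jointly measurable. Fix $\tau\in(0,1)$ and two exposure levels $s\ne s'$, with finite scores $z_0$ and $z_1$. Let $Q_{jk}$ be the $\tau$-quantile of $\tilde Y\{z_j,\tilde M(z_k)\}$. The estimands are
$$\mathrm{qNIE}=G(Q_{11})-G(Q_{10}),\qquad \mathrm{qNDE}=G(Q_{10})-G(Q_{00}).$$

### 2.2. Identifiability

**Condition 1 (Consistency).** $\tilde M=\tilde M(Z)$ and $\tilde Y=\tilde Y(Z,\tilde M)$.

**Condition 2 (Single-world ignorability).** The exposure is independent of the potential values. For all $z$ and $m$, the variables $\tilde M(z)$ and $\tilde Y(z,m)$ are independent, with laws $N(\alpha z,1)$ and $N(\gamma z+\beta m,1)$.

Condition 2 relates the mediator and the outcome at the same exposure level only. Its two laws are the conditional laws in (2.1), which is how ignorability is used for continuous variables.

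**Condition 3 (Monotone response).** (i) For each $z$, the path $m\mapsto\tilde Y(z,m)$ is monotone, in the same direction for all units. (ii) For a given $\kappa\in[0,1]$, the path $z\mapsto\tilde M(z)-\kappa\alpha z$ is monotone, in the same direction for all units.

For $\kappa=0$ this is ordinary monotonicity on the original scales. In general, part (ii) says that every unit's mediator responds by at least the fraction $\kappa$ of the average response. Potential values generated by the structural equations of (2.1), with one error per equation, satisfy Condition 3 for every $\kappa$. Call a system of potential values *admissible* if it satisfies Conditions 1–3 and yields (2.1).

With $\operatorname{sgn}(0)=1$, put
$$d=z_1-z_0,\quad a=\alpha d,\quad e=\operatorname{sgn}(a)\operatorname{sgn}(\beta),\quad b=|\beta|,\quad \epsilon=(1-\kappa)|a|,$$
$$\zeta=e\,\Phi^{-1}(\tau),\qquad q_j=\eta z_j+\sigma\Phi^{-1}(\tau).$$
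When $b\epsilon>0$, let
$$H_y(t)=\Phi(bt-y),\quad c(t)=\Phi(t+\epsilon)-\Phi(t),\quad p_y(u)=\int_u^\infty\{H_y(t)-H_y(u)\}\phi(t)\,dt,$$
and define
$$F_+(y)=\inf\Big[\sum_{i=1}^{k}c(t_i)+\sum_{i=1}^{k+1}\Phi(t_i)\{H_y(t_i)-H_y(t_{i-1})\}\Big],\tag{2.2}$$
$$F_-(y)=\Phi(y/\sigma)+\sup_{u}\{p_y(u)-\Phi(-u-\epsilon)\}.\tag{2.3}$$
The infimum runs over all $k\ge0$ and all grids $-\infty=t_0<t_1<\dots<t_{k+1}=\infty$. By Lemma 2 in the Appendix, there are unique numbers $D_-$ and $D_+$ with
$$F_\pm(\sigma\zeta-D_\pm)=\Phi(\zeta).$$
When $b\epsilon=0$, set $D_-=D_+=0$.

**Theorem 1.** *Under model (2.1), the following hold.*

*(i) In every admissible system, for some $D\in[D_-,D_+]$,*
$$\begin{aligned}\mathrm{qNIE}&=G(q_1)-G\{q_1-e(\kappa|a\beta|+D)\},\\ \mathrm{qNDE}&=G\{q_1-e(\kappa|a\beta|+D)\}-G(q_0).\end{aligned}\tag{2.4}$$
*Every $D\in(D_-,D_+)$ occurs in an admissible system, even one in which $\tilde Y(z,m)$ is infinitely differentiable.*

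*(ii) If $b\epsilon>0$, then $0\le D_-<b\epsilon\le D_+$. Hence the effects are point identified if and only if $\kappa=1$ or $\alpha\beta=0$.*

*(iii) If $\kappa>0$, then $\mathrm{qNIE}=0$ if and only if $\alpha\beta=0$. Otherwise the qNIE has the sign of $a\beta$.*

*(iv) If $\kappa=0$ and $\alpha\beta\ne0$, the qNIE is bounded away from zero over admissible systems if and only if $|a|>\epsilon^*$, where*
$$\epsilon^*=\min_u\big[-\Phi^{-1}\{p_{\sigma\zeta}(u)\}-u\big]\in(0,\infty).$$

The choice $D=b\epsilon$ in (2.4) gives $Q_{10}=\gamma z_1+\alpha\beta z_0+\sigma\Phi^{-1}(\tau)$, which is the formula of Chen et al. (2024, Theorem 1). At $\kappa=1$ it is the only choice. For any $\kappa$, their qNIE formula with the indirect shift $a\beta$ reduced to $\kappa a\beta$ is a lower bound on the absolute effect.

The second sum in (2.2) is an upper Riemann sum for the mediation formula $\int\Phi\,dH_y$, and the first sum charges $c(t_i)$ for each grid point. As $\epsilon\to0$ the charge disappears. A grid with one point gives $\Phi(t+\epsilon)+\{1-\Phi(t)\}\{1-H_y(t)\}$, which already improves on Makarov's bound $\Phi(t+\epsilon)+1-H_y(t)$.

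Monotonicity of the outcome cannot simply be omitted.

**Proposition 1.** *Let $\alpha\ne0$ and $\kappa<1$, and let $\beta$ be arbitrary. If Condition 3(i) is dropped, the possible values of $Q_{10}$ are dense in $\mathbb R$.*

### 2.3. Weak pathways

We next describe $D_+$ near the null hypothesis $\alpha\beta=0$. For $r>0$, let $\Psi(r)$ be the supremum of $\iint_{t<v}f(t,v)\phi(v)\,dt\,dv$ over measurable $f$ with values in $[0,1]$ such that
$$\iint_{t\le u<v}f(t,v)\phi(v)\,dt\,dv\le r\phi(u)\quad\text{for all }u.$$
The proof of the next theorem shows that $0<\Psi(r)<\infty$.

**Theorem 2.** *Let $b\epsilon>0$. Then*
$$0\le F_+(y)-\Phi(y/\sigma)\le(b\epsilon)^{1/2}\quad\text{for all }y.\tag{2.5}$$
*For fixed $\zeta$, the following limits hold.*

*(i) If $\epsilon\to0$ and $b\to b_0>0$, then $D_+\sim K(b_0)(b\epsilon)^{1/2}$, where*
$$K(b)=2(2\pi)^{1/4}\Big(\frac{1+b^2}{2+b^2}\Big)^{1/2}\exp\Big(\frac{\zeta^2}{4+2b^2}\Big).$$

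*(ii) If $b\to0$ and $\epsilon\to\epsilon_0>0$, then $D_+\sim b\{2\log(1/b)\}^{1/2}$.*

*(iii) If $b\to0$ and $\epsilon/b\to r\in(0,\infty)$, then $D_+\sim b\,\Psi\{r/\phi(\zeta)\}$.*

In each case $D_+$ is of larger order than the value $b\epsilon$ obtained under cross-world independence.

**Example 1.** Take $\tau=0.95$, $\beta=1$ and $\kappa=0$, and let $a\downarrow0$. Under cross-world independence, the indirect effect on the score scale is $a$. Without it, the closure of the identified set is $[0,D_+]$ for all small $a$, and $D_+\sim K(1)a^{1/2}$ with $K(1)\approx4.06$.

## 3. Adaptive Bootstrap

### 3.1. Testing for mediation

By Theorem 1(iii), for every $\kappa>0$ the hypothesis $\mathrm{qNIE}=0$ is the same as the hypothesis $\alpha\beta=0$ about the observed law. Any test of the latter therefore keeps its level and power without cross-world independence, and the value of $\kappa$ need not be known. This covers the test of Chen et al. (2024), and those of van Garderen and van Giersbergen (2021) and Miles and Chambaz (2021).

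### 3.2. Estimating the largest effect

Let $\theta$ collect $(\alpha,\beta,\gamma)$ and the parameters of the margins. For a given $\kappa$, let $W(\theta)$ be the qNIE in (2.4) at $D=D_+$. This is the endpoint of the identified set farthest from zero. For $\kappa=1$ it is the estimand in Theorems 2 and 3 of Chen et al., so we take $\kappa<1$.

Let $\theta_0$ satisfy $\alpha\beta=0$. Let the true value $\theta_n$ be obtained by adding $n^{-1/2}h$, with $h=(h_1,h_2)$, to the coordinates $(\alpha,\beta)$ of $\theta_0$. Write $\hat\theta$ for an estimator and $\theta^*$ for its bootstrap version.

**Condition 4.** The vector $n^{1/2}(\hat\theta-\theta_n)$ has a normal limit, with first two coordinates $\Xi=(\Xi_1,\Xi_2)$. Given the data, $n^{1/2}(\theta^*-\hat\theta)$ has the same limit in probability. The scores $z_0,z_1$ are continuous in $\theta$, and $G'(y)$ is continuous in $(y,\theta)$.

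We use the pretest idea of He et al. (2024) and Chen et al. (2024). Take $\lambda_n\to\infty$ with $\lambda_n=o(n^{1/2})$. Form $\bar\theta$ from $\hat\theta$ by replacing $\hat\alpha$ with $n^{-1/2}h_1$ if $n^{1/2}|\hat\alpha|\le\lambda_n$, and $\hat\beta$ with $n^{-1/2}h_2$ if $n^{1/2}|\hat\beta|\le\lambda_n$. As in those papers, $h=0$ is used under the null hypothesis. The bootstrap statistic is
$$U^*=W(\bar\theta+\theta^*-\hat\theta)-W(\bar\theta).$$
Evaluate $g=G'(q_1)$ and $d$ at $\theta_0$, and define a rate $c_n$ and a function $\mathcal L$ by the following table. In the last row, $\mathcal L(h)=0$ if $h_1h_2=0$.

| Null subspace | $c_n$ | $\mathcal L(h)$ |
|---|---|---|
| $\alpha=0,\ \beta\ne0$ | $n^{1/4}$ | $g\,K(\lvert\beta\rvert)\operatorname{sgn}(d\beta h_1)\{(1-\kappa)\lvert d\beta h_1\rvert\}^{1/2}$ |
| $\alpha\ne0,\ \beta=0$ | $(n/\log n)^{1/2}$ | $g\operatorname{sgn}(d\alpha)\,h_2$ |
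| $\alpha=\beta=0$ | $n^{1/2}$ | $g\operatorname{sgn}(dh_1)\,h_2\,\Psi\big[(1-\kappa)\lvert dh_1\rvert/\{\lvert h_2\rvert\phi(\zeta)\}\big]$ |

**Theorem 3.** *Let $\kappa<1$ and assume Condition 4. Then*
$$c_n\{W(\hat\theta)-W(\theta_n)\}\xrightarrow{d}\mathcal L(h+\Xi)-\mathcal L(h).$$
*Given the data, $c_nU^*$ has the same limit in probability.*

For $\kappa=1$ the corresponding rates are $n^{1/2}$, $n^{1/2}$ and $n$. Thus the two null subspaces that are regular under cross-world independence become irregular without it, each in its own way.

## 4. Concluding Remarks

We have determined which quantile mediation effects are compatible with the generalized SEM when cross-world independence is replaced by monotone response. Lemma 1 below uses neither normality nor independence, so it is also available for other copulas.

The results have three limits. The bounds are sharp at each $\tau$ separately, and one system need not approach them at all levels. The qNDE is not point identified when $b\epsilon>0$, so the criterion $\gamma=0$ for a zero direct effect does not carry over. Adding monotonicity of the outcome in the exposure may narrow the bounds, and we have not found the sharp ones for that model. Finally, Theorem 3 is a local statement, like its counterpart in Chen et al. (2024), and does not assert uniform bootstrap validity.

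## Appendix: Proofs

### A.1. A coupling problem

We use Kantorovich duality in the following form (Villani, 2003, Theorem 1.3). For a lower semicontinuous cost with values in $[0,\infty]$ on a product of Polish spaces, the minimal expected cost over couplings is attained. It equals the supremum of the sum of the expectations of two bounded continuous functions, one on each factor, whose sum is at most the cost.

**Lemma 1.** *Fix any law for a real pair $(A,T)$ and any law for a real variable $B$, with $c(t)=\operatorname{pr}(B\le t)-\operatorname{pr}(A\le t)\ge0$ for all $t$. Over all couplings with $B\le A$,*
$$\max\operatorname{pr}(B\le T)=\inf_{\mathcal T\text{ finite}}\Big[\sum_{t\in\mathcal T}c(t)+\operatorname{pr}\{[T,A)\cap\mathcal T=\emptyset\}\Big],\tag{A.1}$$
$$\min\operatorname{pr}(B<T)=\operatorname{pr}(A<T)+\sup_{O\text{ open}}\big\{\operatorname{pr}(T\le A,\,[T,A]\subset O)-\operatorname{pr}(B\in O)\big\}.\tag{A.2}$$
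*Here $[T,A)$ is empty if $A\le T$.*

*Proof.* The quantile coupling shows that couplings with $B\le A$ exist. In each of them, $\operatorname{pr}(B\le t<A)=c(t)$. Write $(u,v,t)$ for values of $(B,A,T)$.

*Proof of (A.1).* If $B\le T$ and $t\in[T,A)$, then $B\le t<A$. A union bound gives "$\le$".

For the converse, apply duality to the cost $1(u>t)+\infty\cdot1(u>v)$. The maximum equals the infimum of $E\psi(B)+E\chi(A,T)$ over bounded continuous functions with $\psi(u)+\chi(v,t)\ge1(u\le t)$ for $u\le v$. Put $\psi_1(u)=\inf_{u'\le u}\psi(u')$, which is bounded, continuous and nonincreasing, and let $\mu=-d\psi_1$. The constraint implies
$$\chi(v,t)\ge\max\{-\psi_1(v),\,1-\psi_1(v\wedge t)\}=-\psi_1(v)+\{1-\mu[t,v)\}_+ .$$
Since $\psi\ge\psi_1$ and $E\psi_1(B)-E\psi_1(A)=\int c\,d\mu$,
$$E\psi(B)+E\chi(A,T)\ge\int c\,d\mu+E\{1-\mu[T,A)\}_+ .\tag{A.3}$$
We now use the standard randomized rounding for covering intervals. Let $U$ be uniform on $(0,1)$ and $\mathcal T=\{t:\psi_1(t)\in U+\mathbb Z\}$. This set is almost surely finite, and its expected counting measure is $\mu$. It misses $[t,v)$ with probability $\{1-\mu[t,v)\}_+$. The right side of (A.3) is therefore an average of the bracket in (A.1), and so is at least its infimum.

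*Proof of (A.2).* If $A<T$, then $B<T$. If $T\le A$ and $[T,A]\subset O$, then $B<T$ or $B\in O$. This gives "$\ge$".

For the converse, apply duality to the cost $1(u<t)+\infty\cdot1(u>v)$. The minimum equals the supremum of $E\chi(A,T)-E\psi(B)$ subject to $\chi(v,t)\le\psi(u)+1(u<t)$ for $u\le v$. Define $\psi_1$ as before and let $w=\psi-\psi_1\ge0$. Always $\chi(v,t)\le\psi_1(v)+1$. For $t\le v$ we also have
$$\chi(v,t)\le\inf_{[t,v]}\psi\le\psi_1(v)+\inf_{[t,v]}w.$$
The last inequality is an equality if $\psi_1(t)=\psi_1(v)$. Otherwise it holds because then $\inf_{[t,v]}\psi=\psi_1(v)$. Since $E\psi_1(B)\ge E\psi_1(A)$,
$$E\chi(A,T)-E\psi(B)\le\operatorname{pr}(A<T)+E\Big\{1(T\le A)\inf_{[T,A]}(w\wedge1)\Big\}-E\{w(B)\wedge1\}.$$
The last two terms together are the integral over $\lambda\in(0,1)$ of the expression in braces in (A.2), with $O=\{w>\lambda\}$. $\square$

From now on, when $b\epsilon>0$, take $A\sim N(0,1)$ and $B\sim N(-\epsilon,1)$, and let $T$ have distribution function $H_y$ and be independent of $A$. We may write $T=(y-\xi)/b$ with $\xi\sim N(0,1)$. Then $\operatorname{pr}(A\le T)=\Phi(y/\sigma)$ and $\operatorname{pr}(u<T<A)=p_y(u)$.

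**Lemma 2.** *For these laws, (A.1) equals $F_+(y)$ and (A.2) equals $F_-(y)$. Moreover,*
$$\Phi(y/\sigma)\le F_-(y)<\Phi\{(y+b\epsilon)/\sigma\}\le F_+(y).\tag{A.4}$$
*Both functions are continuous and nondecreasing, have limits $0$ and $1$, and increase strictly where they are below $1$.*

*Proof.* Let $\lceil t\rceil$ be the first grid point at or above $t$, or $\infty$ if there is none. The probability in (A.1) is $E\Phi(\lceil T\rceil)$, which gives (2.2).

In (A.2), a component $(u,v)$ of $O$ contributes
$$\int_u^v\Big\{H_y(t)-H_y(u)-\frac{\phi(t+\epsilon)}{\phi(t)}\Big\}\phi(t)\,dt.$$
The expression in braces increases in $t$ and decreases in $u$. Take finitely many components with positive contributions, and let $(u,v)$ be the leftmost. Its integrand is positive beyond $v$ and dominates the integrands of the later components. So $(u,\infty)$ contributes at least as much as all of them together, which gives (2.3). The supremum in (2.3) is attained in $(-\infty,\infty]$, since the value at $u=\infty$ is zero and the value at $u=-\infty$ is negative.

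The coupling $B=A-\epsilon$ has $\operatorname{pr}(B<T)=\Phi\{(y+b\epsilon)/\sigma\}$, which gives (A.4) with weak inequalities. The middle one is strict if the maximizer is $u=\infty$. For a finite maximizer, the inequality
$$1(B<T)\ge1(A<T)+1(u<T\le A)-1(B>u)$$
is strict on $\{u<B,\ A<T\}$, which has positive probability under this coupling.

Each candidate in (2.2) or (2.3) has the form $\text{constant}+\int f\,dH_y$, with $f$ nondecreasing and $\Phi\le f\le1$. In (2.2), $f(t)=\Phi(\lceil t\rceil)$. In (2.3), $f=\Phi$ on $(-\infty,u]$ and $f=1$ beyond. For $y<y'$, the candidate increases by $\int(H_y-H_{y'})\,df\in[0,y'-y]$. Thus $F_\pm$ are continuous and nondecreasing. The function $F_-$ increases strictly because its supremum is attained at a nonconstant $f$.

Suppose that $F_+(y')<1-\delta$. Choose $L$ with $H_{y'}(-L)\le\delta/4$ and $\Phi(L)\ge1-\delta/4$. Every nearly optimal grid at $y'$ has $f(-L)\le1-3\delta/4$, and hence $f(L)-f(-L)\ge\delta/2$. It follows that
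$$F_+(y')-F_+(y)\ge(\delta/2)\min_{[-L,L]}(H_y-H_{y'})>0.$$
The limits follow from (A.4) and the one-point bound $F_+(y)\le\Phi(t+\epsilon)+1-H_y(t)$. $\square$

**Lemma 3.** *Let $B\le A$, with $B\sim N(r_0,1)$, $A\sim N(r_1,1)$ and $r_0<r_1$. On an enlarged probability space there is a nondecreasing process $C(r)\sim N(r,1)$, $r_0\le r\le r_1$, with $C(r_0)=B$ and $C(r_1)=A$.*

*Proof.* By the theorem of Strassen (1965) on couplings supported in a closed set, a variable $C\in[B,A]$ with law $\nu$ exists if and only if $\operatorname{pr}([B,A]\subset O)\le\nu(O)$ for all open $O$. It suffices to check open intervals, since $[B,A]$ is connected. For an interval $O$, the function $r\mapsto\int_O\phi(t-r)\,dt$ is log-concave. Hence, for $r\in[r_0,r_1]$,
$$\operatorname{pr}([B,A]\subset O)\le\min\{\operatorname{pr}(B\in O),\operatorname{pr}(A\in O)\}\le\int_O\phi(t-r)\,dt.$$
Insert the dyadic subdivision points of $[r_0,r_1]$ successively, drawing each new value conditionally on its two neighbours. For other $r$, take the infimum of the values at dyadic points above $r$. Monotone convergence gives the stated law. $\square$

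### A.2. Proof of Theorem 1

*Step 1: reduction.* Put $e_0=\operatorname{sgn}(a)$ and $m_0=\alpha z_1-\kappa a$, and define
$$A=e_0\{\tilde M(z_1)-\alpha z_1\},\qquad B=e_0\{\tilde M(z_0)-m_0\},$$
$$V(t)=e\{\tilde Y(z_1,m_0+e_0t)-\gamma z_1-\beta m_0\}.$$
By Condition 2, $A\sim N(0,1)$, $B\sim N(-\epsilon,1)$, and each $V(t)\sim N(bt,1)$ is independent of $A$.

By Condition 3(ii), $A-B$ has a constant sign. Its mean is $\epsilon\ge0$, so $B\le A$, with equality if $\epsilon=0$. In the same way, Condition 3(i) makes $V$ nondecreasing, and constant if $b=0$. Finally,
$$\tilde Y\{z_1,\tilde M(z_0)\}=\eta z_1-\kappa a\beta+eV(B).\tag{A.5}$$

*Step 2: the bounds hold.* Let $b>0$, fix $y$, and put $T=\sup\{t:V(t)\le y\}$. Then
$$\{t<T\}\subset\{V(t)\le y\}\subset\{t\le T\}.$$
Since $\operatorname{pr}\{V(t)\le y\}=1-H_y(t)$ is continuous in $t$, the variable $T$ has distribution function $H_y$, and the three events agree almost surely for each $t$. Hence $T$ is independent of $A$. Also
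$$\operatorname{pr}(B<T)\le\operatorname{pr}\{V(B)\le y\}\le\operatorname{pr}(B\le T).$$
If $\epsilon=0$, this gives $V(B)\sim N(0,\sigma^2)$, which also holds if $b=0$. These cases prove the formula for $Q_{10}$ when $b\epsilon=0$. Applied with two equal exposure levels, they give $Q_{11}=q_1$ and $Q_{00}=q_0$.

If $b\epsilon>0$, Lemmas 1 and 2 show that the distribution function of $V(B)$ lies between $F_-$ and $F_+$. By strict monotonicity, both its left and right quantiles at level $\Phi(\zeta)$ lie in $[\sigma\zeta-D_+,\sigma\zeta-D_-]$. Now (A.5) gives (2.4), using the left quantile if $e=1$ and the right quantile if $e=-1$.

*Step 3: a coupling with a prescribed quantile.* Let $D\in(D_-,D_+)$ and $y=\sigma\zeta-D$. We construct $B\sim N(-\epsilon,1)$, jointly with independent standard normals $A$ and $\xi$, with two properties. First, $B\le A-\delta$ for some $\delta\in(0,\epsilon)$. Second, $y$ is the unique $\Phi(\zeta)$-quantile of $bB+\xi$.

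If $D=b\epsilon$, take $B=A-\epsilon$. If $D>b\epsilon$, choose $y'<y$ with $F_+(y')>\Phi(\zeta)$. Lemma 1 gives $B'\le A$ with $\operatorname{pr}(bB'+\xi\le y')>\Phi(\zeta)$. Apply Lemma 3 to $(B',A)$ and put $B_\delta=C(-\epsilon+\delta)-\delta$. Then $B_\delta\sim N(-\epsilon,1)$, $B_\delta\le A-\delta$, and $E|B_\delta-B'|\le2\delta$. So for small $\delta$,
$$\operatorname{pr}(bB_\delta+\xi\le y)>\Phi(\zeta)>\operatorname{pr}\{b(A-\epsilon)+\xi\le y\}.$$
If $D<b\epsilon$, choose $y'>y$ with $F_-(y')<\Phi(\zeta)$ and use the minimizer in (A.2). The same construction gives the reverse inequalities.

In either case, choose $B$ from $B_\delta$ and $A-\epsilon$ with an independent coin, weighted so that $\operatorname{pr}(bB+\xi\le y)=\Phi(\zeta)$. The normal component has positive weight, so the distribution function increases strictly and the quantile is unique.

*Step 4: extension to all exposures.* Apply Lemma 3 to $(B,A-\delta)$. Extend the resulting process by $C(r)=A+r$ for $r\ge-\delta$ and $C(r)=B+r+\epsilon$ for $r\le-\epsilon$. Set
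$$\tilde M(z)=\alpha z_1+\kappa\alpha(z-z_1)+e_0\,C\{e_0(1-\kappa)\alpha(z-z_1)\}.\tag{A.6}$$
This has law $N(\alpha z,1)$, satisfies Condition 3(ii), and reproduces $A$ and $B$ in Step 1. It is a function of $A$ for $z$ in a neighbourhood $\mathcal N$ of $z_1$.

Let $\xi'$ and $Z$ be standard normals, independent of each other and of everything above. Take a smooth function $\vartheta$ with $\vartheta(z_1)=0$ and $\vartheta=\pi/2$ outside $\mathcal N$, and set
$$\tilde Y(z,m)=\gamma z+\beta m+e\{\xi\cos\vartheta(z)+\xi'\sin\vartheta(z)\}.$$
For every $z$, the error term is standard normal and independent of $\tilde M(z)$. With the observed variables defined by Condition 1, the system is admissible. It has $V(t)=bt+\xi$, so it realizes $D$. This proves (i).

*Step 5: the remaining claims.* Part (ii) follows from (A.4) and (i). Part (iii) follows from (2.4), because $G$ increases strictly, $D\ge0$, and $D=0$ when $\alpha\beta=0$.

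For (iv), part (i) shows that the effect is bounded away from zero if and only if $D_->0$. By (2.3), $D_-=0$ if and only if $p_{\sigma\zeta}(u)\le\Phi(-u-\epsilon)$ for all $u$, that is, $\epsilon\le\epsilon^*$.

The function minimized in the definition of $\epsilon^*$ is continuous. It is positive because $0<p_y(u)<\Phi(-u)$. It diverges as $u\to-\infty$, because $p_{\sigma\zeta}(u)\le1-\Phi(\zeta)$. It also diverges as $u\to\infty$, because $p_y(u)\le\Phi(-u)\Phi(y-bu)$ gives $-\Phi^{-1}\{p_y(u)\}\ge\{\sigma+o(1)\}u$, with $\sigma>1$. The minimum is therefore attained and positive. $\square$

### A.3. Proof of Proposition 1

Write $\langle\cdot\rangle$ for the fractional part. Fix $u_0\in(0,1)$ and $J\ge2/\epsilon$, and let $\Theta$ be uniform on $(0,1)$ and independent of $A\sim N(0,1)$. Put $I=\lfloor J(A-\epsilon)\rfloor$ and $U=\langle u_0-\Theta\rangle$. Let $B$ be the $U$-quantile of the conditional law of $A-\epsilon$ given $I$. Then $B\sim N(-\epsilon,1)$ and $B\le A-\epsilon/2$.

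Define $\tilde M$ by (A.6) with $\delta=\epsilon/2$. For $z\in\mathcal N$, let
$$\tilde Y(z,m)=\gamma z+\beta m+e\,\Phi^{-1}\big(\langle Je_0(m-m_0)+\Theta\rangle\big),$$
with the last term read as zero when the fractional part vanishes. For other $z$, use an independent standard normal error. Conditions 1, 2 and 3(ii) and model (2.1) all hold.

As $J\to\infty$, the conditional law of $J(A-\epsilon)-I$ given $I$ tends to the uniform law in probability. Hence $JB-I-U\to0$ and $\langle JB+\Theta\rangle\to u_0$ in probability. So $V(B)$ converges in law to $N\{\Phi^{-1}(u_0)-b\epsilon,\,b^2\}$, and its quantiles converge. Since $u_0$ is arbitrary, (A.5) gives the claim. $\square$

### A.4. Proof of Theorem 2

Put $\Lambda(y)=F_+(y)-\Phi(y/\sigma)=\max\operatorname{pr}(B\le T<A)$. We use two descriptions of this quantity.

First, for any measure $\mu$ and any coupling,
$$1(B\le T<A)\le\mu[B,A)+\{1-\mu[T,A)\}_+1(T<A).$$
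Hence
$$\Lambda(y)\le\int c\,d\mu+E\big[\{1-\mu[T,A)\}_+1(T<A)\big].\tag{A.7}$$

Second, call a measure $\pi$ on $\{(t,v):t<v\}$ *feasible* if it is at most the law of $(T,A)$ and its *load* $\pi(t\le u<v)$ is at most $c(u)$ for every $u$. Then $\Lambda(y)$ is the largest mass of a feasible measure. Indeed, the law of $(T,A)$ restricted to $\{B\le T<A\}$ is feasible for every coupling. Conversely, for any grid $\mathcal T$, a feasible measure has mass at most
$$\sum_{t\in\mathcal T}c(t)+\operatorname{pr}\{T<A,\ [T,A)\cap\mathcal T=\emptyset\},$$
and by (A.1) the infimum of this expression is $\Lambda(y)$.

*The bound (2.5).* Take $\mu(dt)=\lambda\,dt$ in (A.7). We have $\int c(t)\,dt=\epsilon$, and the density of $A-T$ is at most $b\phi(0)$. So $\Lambda(y)\le\lambda\epsilon+b\phi(0)/(2\lambda)$. Optimizing over $\lambda$ gives $\Lambda(y)\le\{2\phi(0)b\epsilon\}^{1/2}\le(b\epsilon)^{1/2}$.

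By the definition of $D_+$,
$$\Phi(\zeta)-\Phi(\zeta-D_+/\sigma)=\Lambda(\sigma\zeta-D_+).$$
In all three cases, therefore, $D_+\to0$ and
$$D_+\sim\sigma\Lambda(\sigma\zeta-D_+)/\phi(\zeta).\tag{A.8}$$
It remains to evaluate $\Lambda(y)$ along sequences $y\to y_0$.

*Case (i).* Let $\rho(t)=b_0\phi(b_0t-y_0)$ be the limiting density of $T$. For $\delta>0$, put $f=(\rho/2)^{1/2}+\delta$ and take $\mu(dt)=\epsilon^{-1/2}f(t)\,dt$. The first term of (A.7) is $\epsilon^{1/2}\{\int\phi f+o(1)\}$. In the second term, substitute $A=T+\epsilon^{1/2}r$. The integrand vanishes for $r>1/\delta$, and dominated convergence gives $\epsilon^{1/2}\{\int\rho\phi/(2f)+o(1)\}$. Letting $\delta\to0$ yields
$$\limsup\epsilon^{-1/2}\Lambda(y)\le\int\phi\,(2\rho)^{1/2}.$$

For the reverse bound, restrict the law of $(T,A)$ to
$$|t|\le L,\qquad 0<v-t<\ell(t)=(1-\delta)\{2\epsilon/\rho(t)\}^{1/2}.$$
For small $\epsilon$, the load vanishes outside $[-L,L+1]$. Uniformly on that interval, it is at most
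$$\{1+o(1)\}\rho(u)\phi(u)\ell(u)^2/2=\{1+o(1)\}(1-\delta)^2\epsilon\phi(u),$$
whereas $c(u)\sim\epsilon\phi(u)$. The measure is thus eventually feasible. Its mass is asymptotic to $(1-\delta)\epsilon^{1/2}\int_{-L}^L\phi\,(2\rho)^{1/2}$. Letting $\delta\to0$ and $L\to\infty$ gives
$$\epsilon^{-1/2}\Lambda(y)\to\int\phi\,(2\rho)^{1/2}=\frac{2\,b_0^{1/2}}{(2\pi)^{1/4}(2+b_0^2)^{1/2}}\exp\Big(-\frac{y_0^2}{4+2b_0^2}\Big).$$
Substituting $y_0=(1+b_0^2)^{1/2}\zeta$ and using (A.8) gives $K(b_0)$.

*Case (ii).* Put $L_b=\{2\log(1/b)\}^{1/2}$. With $L=L_b+\epsilon$,
$$\Lambda(y)\le\operatorname{pr}(B\le-L)+\operatorname{pr}(-L<T<A)\le b+\{1+o(1)\}\phi(y_0)\,bL.$$

For the reverse bound, take $L=(1-\delta)L_b$ and restrict the law of $(T,A)$ to $\{-L\le t\le0,\ t<v\}$. Its mass is asymptotic to $\phi(y_0)\,bL$. Its load is zero for $u<-L$, and at most $bL\,\Phi(-u)$ otherwise. By log-concavity of $\Phi$, the ratio $c(u)/\Phi(-u)$ increases in $u$. For small $b$ and $u\ge-L$, it is therefore at least
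$$c(-L)\ge\epsilon\phi(L)=\epsilon\phi(0)\,b^{(1-\delta)^2},$$
which eventually exceeds $bL$. The measure is thus feasible, and $\Lambda(y)\sim\phi(y_0)\,bL_b$. Now apply (A.8) with $y_0=\zeta$.

*Case (iii).* Let $L$ be a positive integer. An interval $[t,v)$ that is not contained in $[-L,L]$ either contains an integer $j$ with $|j|\ge L$, or has $v-t\le1$ and $|v|\ge L$. The density of $T$ is at most $b$. So a feasible measure gives such intervals mass at most
$$\sum_{|j|\ge L}c(j)+b\operatorname{pr}(|A|\ge L).$$
Since $\epsilon=O(b)$, this is at most $b$ times a quantity that tends to zero as $L\to\infty$, uniformly along the sequence. The same argument bounds the tails in the problem defining $\Psi$, so $\Psi$ is finite. It is positive because a small multiple of the indicator of a bounded triangle is an allowed $f$.

On $[-L,L]$, divide both the density of $(T,A)$ and the capacity $c(u)$ by $b\phi(y_0)$. The ratios of the results to $\phi(v)$ and to $\{r/\phi(y_0)\}\phi(u)$, respectively, tend to one uniformly. The largest feasible mass is monotone and positively homogeneous in the pair consisting of density and capacity. The truncated values therefore converge. Letting $L\to\infty$ gives
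$$\Lambda(y)\sim b\,\phi(y_0)\,\Psi\{r/\phi(y_0)\},$$
and (A.8) completes the proof. $\square$

### A.5. Proof of Theorem 3

Call $\alpha$ or $\beta$ a null coordinate if it vanishes at $\theta_0$. Consider any deterministic sequence $\theta_n'\to\theta_0$ whose null coordinates, multiplied by $n^{1/2}$, converge to the corresponding entries of a vector $h'$. We claim that
$$c_nW(\theta'_n)\to\mathcal L(h').\tag{A.9}$$
By (2.5) and the mean value theorem,
$$W(\theta_n')=\{g+o(1)\}\,e\,(\kappa|a\beta|+D_+).$$
In each row of the table, $c_n|a\beta|\to0$.

If the relevant entries of $h'$ are nonzero, the three cases of Theorem 2 give the three rows. The limits are even in $\zeta$, and in the second row $2\log(1/b)\sim\log n$. If a relevant entry is zero, then $c_nD_+\to0$. In the first and third rows this follows from $D_+=O\{(b\epsilon)^{1/2}\}$, a consequence of (2.5). In the second it follows from Theorem 2(ii) with $b=o(n^{-1/2})$. This proves (A.9).

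The first assertion now follows from Condition 4 and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). For the second, the conditions on $\lambda_n$ imply that, with probability tending to one, the pretest replaces exactly the null coordinates. Then $\bar\theta\to\theta_0$ in probability, and its scaled null coordinates are the entries of $h$. Given the data, those of $\bar\theta+\theta^*-\hat\theta$ converge in law to the entries of $h+\Xi$. Every subsequence has a further subsequence along which these statements hold almost surely. Applying (A.9) along it gives the limit of $c_nU^*$. $\square$
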